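\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\sat}{\operatorname{sat}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\title{Networks driven by their own disagreement:\\ Exact discrete-time distributed median solver with a single state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete-time networks for median consensus, and for distributed optimization in general, usually obtain exactness from auxiliary states or from a scheduled step size.
We show that neither is necessary, because the disagreement between the agents can serve as a common step size.
We construct a time-invariant, piecewise affine median solver in which each anonymous agent stores and transmits only its scalar estimate.
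Its one parameter has to exceed a polynomial in the number of agents.
On every undirected connected graph and from every initial condition, it converges exponentially to an exact median with probability one, after finitely many private coin tosses.
The same construction gives exact convergence for bounded, possibly discontinuous, vector fields whose blended dynamics has a globally asymptotically stable compact set and points inward far from the origin.
On a connected bipartite graph, such as a spanning tree, both networks can be made deterministic and Lipschitz continuous.
They then converge from almost every initial condition, and no deterministic continuous median solver of this form converges from all of them when there are three or more agents.
\end{abstract}

\section{Introduction}

Consensus lets a group of sensors or robots act on data that none of them holds in full.
When some of the data may be faulty, the median is a better target than the average, since a few outliers cannot carry it away.

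In continuous time, the median can be found with one scalar state per agent, either by discontinuous coupling~\cite{fgp} or, to any given precision, by strong diffusive coupling~\cite{lks}.
The second design belongs to the blended dynamics approach~\cite{ls}, in which strongly coupled agents follow the average of their vector fields.
Lee~\cite{lee} discretized it by the Implicit-Explicit Method.
The resulting network is time-invariant, needs no initialization, and keeps one state per agent.
However, as noted there, this small dimension comes with only approximate consensus.
Discrete-time blended dynamics theorems for general agents~\cite{klls,hsl} likewise give approximation bounds.

Two remedies are known.
One is a step size that decreases with time~\cite{bbj,yck}, which requires a counter.
The other is to add states, as in the ADMM-based median solvers~\cite{bbj,dbfj}; the protocol of~\cite{vas} also has a second layer.
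The same alternative is familiar throughout distributed optimization, where the gradient method with a constant step is biased~\cite{yly} and the standard time-invariant exact methods carry a second state~\cite{extra,svl}.

Thus, we ask whether a time-invariant discrete-time network can be exact when \emph{the estimate is the only thing that an agent updates or transmits}.
The question concerns reasonable update rules, since an arbitrary map could hide a counter in the digits of a real number.
We answer it affirmatively on undirected connected graphs, with a single parameter $k$ that exceeds a polynomial in the network size and the state dimension.
\begin{itemize}
\item For bounded, possibly discontinuous, vector fields, the agents converge exactly to the attractor of the blended dynamics, under the stability conditions of Assumption~\ref{as} (Theorem~\ref{thm:blend}). This covers the minimization of a sum of Lipschitz convex functions with a nonempty compact set of minimizers.
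\item For the median, the convergence is exponential at a rate independent of the data, and the rule consists of finitely many affine pieces (Theorem~\ref{thm:med}).
\item These two results hold from every initial condition with probability one, and use finitely many private coin tosses. On bipartite graphs the coins and all discontinuities can be removed, at the cost of a null set of initial conditions (Theorem~\ref{thm:det}). For the median of three or more values, some exceptional set is then unavoidable (Proposition~\ref{prop}).
\end{itemize}
We know of no earlier time-invariant discrete-time network that is exact in this sense.

The construction starts from a detail of~\cite{lee}.
As the gain tends to infinity, that network replaces each state by the average of the neighboring states.
The appendix of~\cite{lee} takes $1$ to be the only eigenvalue of this map on the unit circle, but on a bipartite graph there is also the eigenvalue $-1$.
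Its mode is an undamped oscillation whose amplitude is \emph{the same at every agent and visible to every agent}.
We use this amplitude as the step size, and we let a general graph find a bipartite subgraph by itself.

Taking a step size from the spread of several points is an old idea in direct search~\cite{nm,de}.
Geometrically decreasing subgradient steps are analyzed in~\cite{goffin}, and the way our median solver enlarges and reduces its step resembles the zooming of~\cite{bl}.
The difficulty here is that agents without memory must share the step size accurately, since unequal steps would produce a weighted median.

Section~\ref{sec:blend} constructs the network and treats general vector fields, and Section~\ref{sec:med} gives the median solver.
Section~\ref{sec:det} is on deterministic networks.
An example and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

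\section{Discretization of networks with the disagreement as step size}\label{sec:blend}

Consider $N\ge2$ agents with states $x_i\in\mathbb{R}^p$ on an undirected connected graph, and let $\mathcal{N}_i$ be the set of neighbors of agent $i$.
At each time $n$, every agent receives the current states of its neighbors.
We drop $[n]$ where no confusion arises, write $\|x\|_\Xi$ for the Euclidean distance from $x$ to a set $\Xi$, and put
$$R:=\max_{i,j}\|x_i-x_j\|.$$

From what it receives, agent $i$ computes
\begin{align*}
\rho_i&:=\max_{j\in\mathcal{N}_i}\|x_j-x_i\|,\\
\mathcal{P}_i&:=\{j\in\mathcal{N}_i:\|x_j-x_i\|>\rho_i/k\},\qquad d_i:=|\mathcal{P}_i|.
\end{align*}
We call the members of $\mathcal{P}_i$ its \emph{partners}.
The agent is \emph{regular} if $\rho_i>0$ and the states of any two of its partners are within $\rho_i/k$ of each other.
In other words, it sees two tight clusters and belongs to one of them.
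A regular agent moves to the other cluster and adds a small correction:
\begin{align}\label{eq:net}
\begin{split}
x_i[n+1]&=y_i+\frac{1}{d_i}\,g_i(z_i,v_i),\qquad y_i:=\frac1{d_i}\sum_{j\in\mathcal{P}_i}x_j,\\
z_i&:=\frac{y_i+x_i}{2},\qquad v_i:=\frac{y_i-x_i}{2}.
\end{split}
\end{align}
An agent that is not regular tosses an independent coin.
\begin{itemize}
\item With probability $1-1/k$, it copies the state of a farthest neighbor, with ties broken lexicographically.
\item With probability $1/k$, it \emph{jumps}: it adds $2^k\rho_i$ to the first coordinate of its state, or adds $1$ if $\rho_i=0$.
\end{itemize}
We call this the \emph{full network}.
Only $x_i$ is carried to the next step.

Throughout, the constants in $O(\cdot)$ are bounded by fixed polynomials in $N$ and $p$ unless stated otherwise.
The phrase ``for large $k$'' means that $k$ exceeds such a polynomial.

The corrections $g_i$ are called \emph{admissible} if $g_i(z,0)=0$ and there are $\kappa\in(0,k^{-2}]$ and $\alpha\in\{0,2\}$ such that, with $\omega(s):=\kappa\min\{s,1\}^\alpha$,
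$$\|g_i(z,v)-g_i(z',v')\|\le\omega(s)\,(\|z-z'\|+\|v-v'\|)$$
whenever $\|v\|,\|v'\|\le s$.
In particular, $\|g_i(z,v)\|\le k^{-2}\|v\|$.

We first study~\eqref{eq:net} when the $\mathcal{P}_i$ are frozen as the neighbor sets of a connected bipartite graph $H$ with between $2$ and $N$ vertices.
We call this the \emph{network on $H$}.
Let $\sigma_i=\pm1$ mark the two sides and let $W:=\sum_id_i$.
Since $\sum_id_i\sigma_i=0$, there is a unique decomposition
\begin{align}\label{eq:dec}
x_i[n]=c[n]+(-1)^n\sigma_i\,r[n]+e_i[n]
\end{align}
with $\sum_id_ie_i=\sum_id_i\sigma_ie_i=0$.
It is orthogonal for the norm $|X|^2:=\sum_id_i\|x_i\|^2/W$ of the stacked state $X$, and $\|x_i\|\le N|X|$.
The next lemma says that the part of $g_i$ that is even in $v$ drives the center $c$, while the odd part drives the amplitude $r$.

\begin{lemma}\label{lem:red}
Let $k$ be large and the $g_i$ admissible.
Suppose that a solution of the network on $H$ satisfies
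\begin{align}\label{eq:cone}
r\ne0,\qquad \vartheta:=|e|/\|r\|\le1
\end{align}
at time $n_0$.
Then~\eqref{eq:cone} and $\vartheta[n]\le\vartheta[n_0]+O(\kappa)$ hold for all $n\ge n_0$.
Moreover, for all sufficiently large $n$,
\begin{align}\label{eq:red}
\begin{split}
c[n+2]&=c+\frac1W\sum_i\big(g_i(c,r)+g_i(c,-r)\big)+E_c,\\
r[n+2]&=r+\frac1W\sum_i\big(g_i(c,r)-g_i(c,-r)\big)+E_r,
\end{split}
\end{align}
where $c=c[n]$, $r=r[n]$, and $E_c,E_r=O(\omega(\|r\|)^2\|r\|)$.
\QEDB
\end{lemma}

\begin{IEEEproof}
The averaging map $\mathcal{B}:(x_i)\mapsto(y_i)$ is self-adjoint for the norm $|\cdot|$.
It fixes the first term of~\eqref{eq:dec} and negates the second.
Its spectrum is symmetric because $H$ is bipartite, and its spectral gap is at least $1/(W\operatorname{diam}H)$~\cite[Lemma~1.9]{chung}.
Hence
$$|\mathcal{B}e|\le q|e|,\qquad q:=1-N^{-3}.$$
With $\varsigma_i:=(-1)^{n+1}\sigma_i$, we have
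\begin{align}\label{eq:zv}
z_i=c+O(|e|),\qquad v_i=\varsigma_ir+O(|e|).
\end{align}
Projecting~\eqref{eq:net} gives
\begin{align}\label{eq:one}
\begin{split}
c[n+1]&=c+\frac1W\sum_ig_i(z_i,v_i),\\
r[n+1]&=r+\frac1W\sum_i\varsigma_i\,g_i(z_i,v_i),\\
|e[n+1]|&\le q|e|+\max_i\|g_i(z_i,v_i)\|.
\end{split}
\end{align}

Put $\omega_n:=\omega(\|r[n]\|)$, and note that $\omega(Cs)\le C^2\omega(s)$ for $C\ge1$.
Under~\eqref{eq:cone}, we get $g_i(z_i,v_i)=O(\omega_n\|r\|)$.
So $c$ and $r$ change by $O(\omega_n\|r\|)$ in one step, and
$$\vartheta[n+1]\le q\,\vartheta[n]+O(\omega_n).$$
Since $\omega_n\le\kappa\le k^{-2}$, the first claim follows by induction.

Next, $\omega_{n+1}\ge(1-O(\kappa))\omega_n$.
With $\bar q:=(1+q)/2$, this yields
$$\frac{\vartheta[n+1]}{\omega_{n+1}}\le\bar q\,\frac{\vartheta[n]}{\omega_n}+O(1),$$
and thus $\vartheta[n]=O(\omega_n)$ for all sufficiently large $n$.
By~\eqref{eq:zv}, the pair $(z_i,v_i)$ is then within $O(\omega_n\|r\|)$ of $(c,\varsigma_ir)$ at time $n$, and of $(c,-\varsigma_ir)$ at time $n+1$.
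Adding two steps of~\eqref{eq:one} and using the Lipschitz bound on $g_i$ gives~\eqref{eq:red}.
\end{IEEEproof}

The coins serve only to bring the full network into this regime.
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:pat}
Let $k$ be large and the $g_i$ admissible.
For every initial condition of the full network, the following holds with probability one.
From some time on, all agents are regular, and the $\mathcal{P}_i$ are the neighbor sets of a fixed bipartite spanning subgraph without isolated vertices.
From that time on, each component of this subgraph satisfies~\eqref{eq:cone}, and its amplitude satisfies $R=O(\|r\|)$.
\QEDB
\end{lemma}

The subgraph need not be connected, but the last estimate keeps its components together.

Now, let $f_i:\mathbb{R}^p\to\mathbb{R}^p$ be Borel vector fields with $\|f_i\|\le1$.
As they may be discontinuous, we read the blended dynamics as the inclusion
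\begin{align}\label{eq:blend}
\dot{\hat x}\in\frac1N\sum_{i=1}^NF_i(\hat x),\quad F_i(x):=\bigcap_{s>0}\overline{\operatorname{co}}\,f_i(B(x,s)),
\end{align}
where $B(x,s)$ is the ball of radius $s$ about $x$.

\begin{assumption}\label{as}
A nonempty compact set $\Xi$ is globally asymptotically stable for~\eqref{eq:blend}.
Moreover, there is $\delta>0$ such that $x^T\sum_if_i(x_i')\le-\delta\|x\|$ whenever $\|x\|\ge1/\delta$ and $\|x_i'-x\|\le\delta$ for all $i$.
\QEDB
\end{assumption}

No stability is required of an individual agent.
Let $f_i^s(z)$ be the mean of $f_i$ over $B(z,s)$, and choose
\begin{align}\label{eq:gblend}
g_i(z,v)=k^{-3}\big(s^3f_i^s(z)-s^4v\big),\quad s=\min\{\|v\|,1\},
\end{align}
with $g_i(z,0)=0$.
The map $(z,s)\mapsto f_i^s(z)$ is bounded by one and has local Lipschitz constant $O(1/s)$.
Hence, for large $k$,~\eqref{eq:gblend} is admissible with $\alpha=2$ and $\kappa=O(k^{-3})$.

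\begin{theorem}\label{thm:blend}
There is a polynomial $k^*(N,p)$ with the following property.
Let the graph be undirected and connected, let $\|f_i\|\le1$ and Assumption~\ref{as} hold, and let $k>k^*$.
Then, from every initial condition and with probability one, the full network with~\eqref{eq:gblend} tosses finitely many coins and satisfies
$$\sup_n n^{1/4}R[n]<\infty,\qquad\lim_{n\to\infty}\|x_i[n]\|_\Xi=0$$
for all $i$.
\QEDB
\end{theorem}

\begin{IEEEproof}
Index the components in Lemma~\ref{lem:pat} by $A$.
Let $N_A$ be the size of $A$, and let $s_A:=\min\{\|r_A\|,1\}$.
By~\eqref{eq:red},
$$r_A[n+2]=\Big(1-\frac{2N_A}{k^3W_A}s_A^4\Big)r_A+O(k^{-6}s_A^4\|r_A\|).$$
Since $1/N\le N_A/W_A\le1$, we obtain
$$\|r_A[n+2]\|=(1-a_ns_A^4)\|r_A\|,\qquad \frac{1}{Nk^3}\le a_n\le\frac3{k^3}.$$
So $\|r_A\|$ falls below one.
After that, the increment of $\|r_A\|^{-4}$ over two steps lies between two positive constants.
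Therefore, $s_A$ is of exact order $n^{-1/4}$, and the bound on $R$ follows from Lemma~\ref{lem:pat}.
In the rest of this proof, constants may depend on $k$ and on the solution.

The other half of~\eqref{eq:red} reads
$$c_A[n+2]=c_A+\eta_A\sum_{i\in A}f_i^{s_A}(c_A)+O(n^{-5/4}),$$
where $\eta_A:=2s_A^3/(k^3W_A)$.
The components may have different step sizes, so we weight them accordingly:
$$\eta:=\Big(\sum_A\eta_A^{-1}\Big)^{-1},\qquad\xi:=\sum_A\frac{\eta}{\eta_A}\,c_A.$$
The weights sum to one and change by $O(1/n)$ in two steps.
All $c_A$ and $x_i$ are within $R=O(n^{-1/4})$ of $\xi$.
Hence the change of weights moves $\xi$ by $O(n^{-5/4})$, and
\begin{align*}
\xi[n+2]&=\xi+\eta\,b,\\
b&=\sum_A\sum_{i\in A}f_i^{s_A}(c_A)+O(n^{-1/2}),
\end{align*}
with $\eta$ of exact order $n^{-3/4}$.
Here $f_i^{s_A}(c_A)$ is a mean of values of $f_i$ at points within $O(n^{-1/4})$ of $\xi$.

If $n$ is large and $\|\xi\|\ge1/\delta$, Assumption~\ref{as} gives $\xi^Tb\le-\delta\|\xi\|/2\le-1/2$, and so $\|\xi[n+2]\|\le\|\xi\|$.
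Thus $\xi$ is bounded.

The right-hand side of~\eqref{eq:blend} is upper semicontinuous with nonempty compact convex values.
By the converse Lyapunov theorem for such inclusions~\cite{tp}, there is a smooth $V$, bounded above and below by class-$\mathcal{K}_\infty$ functions of $\|x\|_\Xi$, such that $\nabla V(x)^Tw\le-V(x)$ for all $w\in\sum_iF_i(x)$.
By the definition of $F_i$, every limit point $(x,w)$ of $(\xi,b)$ satisfies $w\in\sum_iF_i(x)$.
Therefore, $\nabla V(\xi)^Tb\le-V(\xi)+o(1)$, and
$$V(\xi[n+2])\le(1-\eta)V(\xi)+o(\eta).$$
The sum of $\eta$ diverges along both even and odd times, so $V(\xi[n])\to0$.
Since $x_i-\xi\to0$, the proof is complete.
\end{IEEEproof}

For instance, let $-f_i$ be a Borel selection of the subdifferential of a $1$-Lipschitz convex function $h_i$, and suppose that $h:=\sum_ih_i$ has a nonempty compact set $\Xi$ of minimizers.
Solutions of~\eqref{eq:blend} follow the subgradient flow of $h/N$, so $\Xi$ is globally asymptotically stable.
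Also, $x^T\sum_if_i(x_i')\le h(0)-h(x)+2N\delta$, and $h$ grows at least linearly.
Hence Assumption~\ref{as} holds, and the network minimizes $h$ exactly.
The geometric median is the case $h_i(x)=\|x-o_i\|$.

\section{Exact discrete-time distributed median solver}\label{sec:med}

In Theorem~\ref{thm:blend}, the amplitude simply decays.
For the median, we can let it grow while the center travels and shrink once the center has arrived.

Let $p=1$, and let agent $i$ hold the datum $o_i\in\mathbb{R}$.
Our target is the smallest median, that is, the unique $m$ with
\begin{align}\label{eq:m}
\#\{i:o_i<m\}<N/2\le\#\{i:o_i\le m\}.
\end{align}
Put $\varepsilon:=1/k$, and define
\begin{align*}
\sat_a(b)&:=\max\{-a,\min\{a,b\}\},\\
\chi(\tau)&:=\min\{1,\max\{0,3-|\tau|\}\}.
\end{align*}
We choose $g_i(z,0)=0$ and, for $v\neq0$,
\begin{align}\label{eq:gmed}
\begin{split}
g_i(z,v)=\varepsilon^4\Big[&\sat_{|v|}(o_i-z)-\varepsilon|v|\\
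&+\varepsilon^3v-\varepsilon^2\chi\Big(\frac{o_i-z}{|v|}\Big)v\Big].
\end{split}
\end{align}
The first term is the increment of one implicit Euler step of length $|v|$ for $\dot z=\text{sgn}(o_i-z)$, with the sign read as set-valued.
The second breaks the tie when there is an interval of medians.
The third slowly increases the amplitude, and the fourth decreases it near the agent's own datum.
The last product equals $\sat_{\max\{0,3|v|-|o_i-z|\}}(v)$ times $\varepsilon^2$.
So~\eqref{eq:gmed} is continuous with finitely many affine pieces, and for large $k$ it is admissible with $\alpha=0$ and $\kappa=O(\varepsilon^4)$.

\begin{theorem}\label{thm:med}
There is a polynomial $k^*(N)$ with the following property.
Let the graph be undirected and connected, and let $k>k^*$.
Then, for all data, from every initial condition and with probability one, the full network with~\eqref{eq:gmed} tosses finitely many coins, and there is a finite random $C$ such that
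$$|x_i[n]-m|\le C\,(1-k^{-7})^n$$
for all $i$ and $n$.
\QEDB
\end{theorem}

\begin{IEEEproof}
Fix a component $A$ from Lemma~\ref{lem:pat}, and let $m_A$ be the smallest median of its data.
The sign of $r$ does not change under~\eqref{eq:cone}, so we may choose $\sigma$ such that $r>0$.
We observe the solution every two steps, starting from a time after which~\eqref{eq:red} holds, and mark the next observation by a superscript $+$.
Put
$$\mu:=\frac{2\varepsilon^4N_A}{W_A}\in\Big[\frac{2\varepsilon^4}{N},\,2\varepsilon^4\Big],\qquad\tau_i:=\frac{c-o_i}{r}.$$
Then~\eqref{eq:red} becomes
\begin{align}
c^+&=c+\mu r\big(S+O(\varepsilon^4)\big),\label{eq:c}\\
r^+&=r+\mu r\big(\varepsilon^3-\varepsilon^2Q+O(\varepsilon^4)\big),\label{eq:r}
\end{align}
where
$$S:=-\frac1{N_A}\sum_{i\in A}\sat_1(\tau_i)-\varepsilon,\qquad Q:=\frac1{N_A}\sum_{i\in A}\chi(\tau_i).$$
Consequently,
\begin{align}\label{eq:tau}
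\tau_i^+=\tau_i+\mu S+O\big(\mu\varepsilon^2(1+|\tau_i|)\big).
\end{align}
Let $\tau:=(c-m_A)/r$, which is one of the $\tau_i$.
At least half of the data in $A$ are at most $m_A$, and more than half are at least $m_A$.
Hence
\begin{align}\label{eq:sign}
\begin{split}
S&\le-\varepsilon\qquad\qquad\quad\ \text{if }\tau\ge1,\\
S&\ge1/N-\varepsilon\ge\varepsilon\quad\text{if }\tau\le-1.
\end{split}
\end{align}

We first show that the solution reaches $|\tau|\le2$.
Suppose that $\tau>2$ at the observations $0,\dots,J$.
During this period, $c$ decreases by~\eqref{eq:c} and~\eqref{eq:sign}.
By~\eqref{eq:tau}, any $\tau_i\in[-4,4]$ decreases by at least $\mu\varepsilon/2$, and $\tau_i<-4$ implies $\tau_i^+<-3$.
So each $\tau_i$ passes through $(-3,3)$ at most once and spends at most $13/(\mu\varepsilon)$ observations there.
The sum of $Q$ over the period is therefore at most $13/(\mu\varepsilon)$.
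On the other hand,~\eqref{eq:r} gives
$$\ln(r^+/r)\ge\mu\varepsilon^3/2-\mu\varepsilon^2Q.$$
With subscripts denoting observations and $13\varepsilon\le\ln2$, we get
$$r_0\,e^{J\mu\varepsilon^3/2}\le2r_J<c_J-m_A\le c_0-m_A,$$
that is,
\begin{align}\label{eq:J}
J\le Nk^7\ln\frac{|c_0-m_A|}{r_0}.
\end{align}
Moreover, $\tau>2$ implies $\tau^+>1$ by~\eqref{eq:tau}, so the period ends with $|\tau|\le2$.
The case $\tau<-2$ is the same with the signs reversed.

Now, the region $|\tau|\le2$ is invariant.
Indeed, in this region $\tau$ changes by $O(\mu)$, and by~\eqref{eq:tau} and~\eqref{eq:sign} it moves toward zero when $1\le|\tau|\le2$.
There we have $\chi(\tau)=1$, hence $Q\ge1/N$, and
$$r^+\le\Big(1-\frac{\mu\varepsilon^2}{2N}\Big)r\le\Big(1-\frac{\varepsilon^6}{N^2}\Big)r\le(1-\varepsilon^7)^2r.$$
Since $|c-m_A|\le2r$ and $|e|\le r$, the states in $A$ converge to $m_A$ at the stated rate.
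By~\eqref{eq:one}, this also holds between observations.

Finally, $R=O(r)\to0$, so all components have the same $m_A$.
Adding the inequalities~\eqref{eq:m} of the components shows that this common value is $m$.
\end{IEEEproof}

The bound~\eqref{eq:J} shows a difference from a scheduled step size.
A small amplitude grows again when the center is far from the median, and the time needed to arrive is logarithmic in the ratio of the distance to the amplitude.

\section{Deterministic networks on bipartite graphs}\label{sec:det}

Suppose that the graph is bipartite, or that the agents use only the links of a fixed spanning tree.
Then we can drop the regularity test and the coins, and run~\eqref{eq:net} with $\mathcal{P}_i=\mathcal{N}_i$ at all times.
This network is deterministic and globally Lipschitz continuous.

\begin{theorem}\label{thm:det}
There is a polynomial $k^*(N,p)$ with the following property.
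Let $H$ be a connected bipartite graph on the $N$ agents, and let $k>k^*$.
Consider the network on $H$, either with~\eqref{eq:gblend} under the assumptions of Theorem~\ref{thm:blend} on the $f_i$, or with~\eqref{eq:gmed} for any fixed data.
Then the convergence claims of Theorem~\ref{thm:blend} or Theorem~\ref{thm:med}, respectively, hold for all initial conditions outside a closed set of Lebesgue measure zero.
\QEDB
\end{theorem}

\begin{IEEEproof}
Let $Z$ be the closed set of initial conditions for which $\|r[n]\|\le|e[n]|$ for all $n$.
Outside $Z$, condition~\eqref{eq:cone} holds from some time on, it implies $R=O(\|r\|)$, and the preceding proofs apply with a single component.
It remains to show that $Z$ is null.

For a solution starting in $Z$,~\eqref{eq:zv} and~\eqref{eq:one} give $|e[n+1]|\le\bar q\,|e[n]|$ and $c[n+1]-c[n]=O(\kappa|e[n]|)$.
So all agents converge to a common point $\gamma$, and
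\begin{align}\label{eq:fast}
x_i[n]=\gamma+O(\bar q^{\,n}|e[0]|).
\end{align}

Take two such solutions with the same $e[0]$, with limits $\gamma$ and $\gamma'$.
Split their difference as $D=D_s+D_f$, where $D_f$ is the difference of the $e$-components.
By admissibility, $D[n+1]=\mathcal{B}D[n]+O(\kappa|D[n]|)$, and $\mathcal{B}$ preserves $|D_s|$.
Thus $|D_f|\le|D_s|$ implies
$$|D_f[n+1]|\le(q+O(\kappa))|D_s|\le\lambda|D_s|\le|D_s[n+1]|$$
for some $\lambda=1-O(\kappa)$, and $\lambda^2>\bar q$ for large $k$.
Since $D_f[0]=0$, induction and~\eqref{eq:fast} yield
\begin{align}\label{eq:hold}
|D[0]|\le\lambda^{-n}\big(\|\gamma-\gamma'\|+O(\bar q^{\,n}|e[0]|)\big).
\end{align}

Now fix $e[0]$, and consider a bounded part of the corresponding $2p$-dimensional slice of $Z$.
By~\eqref{eq:fast}, its limits $\gamma$ form a bounded set, which is covered by a constant times $\bar q^{\,-np}$ cubes of side $\bar q^{\,n}$.
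By~\eqref{eq:hold}, the initial conditions whose limits lie in one cube form a set of diameter at most a constant times $(\bar q/\lambda)^n$.
The measure of this part of the slice is therefore at most a constant times $(\bar q/\lambda^2)^{np}$, which tends to zero.
Fubini's theorem completes the proof.
\end{IEEEproof}

The exceptional set cannot be empty, even if each agent sees all the states.
The following argument is the usual explanation of the bias of the distributed gradient method~\cite{extra}, applied to an arbitrary rule.

\begin{proposition}\label{prop}
Let $N\ge3$, and consider a deterministic scalar network $x_i[n+1]=\Phi_i(X[n],o_i)$ that is continuous in $X$.
Suppose that, for all data, some solution converges to consensus on a median.
Then every consensus state is an equilibrium, for all data.
\QEDB
\end{proposition}

\begin{IEEEproof}
Fix $i$, $o_i$, and $c\in\mathbb{R}$, and give all other agents the datum $c$.
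The only median is $c$, so some solution converges to $c1_N$, where $1_N$ is the vector of ones.
By continuity, $\Phi_i(c1_N,o_i)=c$.
This identity does not involve the other data.
\end{IEEEproof}

If such a rule is $L$-Lipschitz in the maximum norm, comparing $X$ with $x_i1_N$ gives $|x_i[n+1]-x_i[n]|\le LR[n]$.
Hence the step of \emph{every} exact Lipschitz median solver of this form is limited by its disagreement.

\section{Example}\label{sec:ex}

We take the example of~\cite{lee}: a complete graph on three agents, with data $(0,1,100)$ and initial condition $(0,1,1.5)$.
At an equilibrium of the network in~\cite{lee} near the median $1$, the signum terms of agents $1$ and $3$ equal $-1$ and $1$.
This forces the residual disagreement $x_3-x_1=2/(3k)$.

In the full network with $k>k^*$, no agent is regular at $n=0$.
With probability $(1-1/k)^3$, nobody jumps, and $X[1]=(1.5,0,0)$.
Now all agents are regular, and the partner links form the path $2$--$1$--$3$, with $c=|r|=0.75$ and $e=0$.
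By Lemma~\ref{lem:red}, $\vartheta$ remains $O(k^{-4})$, so the agents stay regular and never toss a coin again.
They alternate between two levels, and both levels converge exponentially to $1$.

\section{Conclusion}\label{sec:conc}

We have shown that exactness in a discrete-time network requires neither an auxiliary state nor a clock.
The oscillating mode of neighbor averaging on a bipartite subgraph provides a common step size.
With it, we obtained an exact blended dynamics theorem for bounded vector fields under Assumption~\ref{as}, and an exponentially convergent median solver.

The construction establishes what is possible and is not tuned for practice.
The powers of $k$ are conservative, the jumps can cause large transients, and we have not bounded the time of the last coin toss or treated noise.
It remains open whether a deterministic anonymous rule with finitely many affine pieces can be exact on all connected graphs from all initial conditions.

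\appendix[Proof of Lemma~\ref{lem:pat}]

Here a superscript $+$ refers to time $n+1$.

\emph{Step 1: Steps without a jump.}
An agent $i$ that does not jump lands within $2\rho_i/k\le\rho_i/4$ of the state of a farthest neighbor $l$.
If it is regular, it lands that close to the state of each partner.
In particular,
$$\tfrac34\rho_i\le\|x_i^+-x_i\|\le\tfrac54\rho_i.$$
Suppose that nobody jumps at time $n$.
Then $R^+\le(1+4/k)R\le3R/2$.
Since $\rho_l\ge\rho_i$,
$$\rho_i^+\ge\|x_l^+-x_i^+\|\ge\tfrac34\rho_l-\tfrac14\rho_i\ge\tfrac12\rho_i.$$
For any neighbor $j$ of $i$, the triangle inequality then gives
$$\tfrac34\rho_j\le\|x_j^+-x_j\|\le\rho_i^++\tfrac54\rho_i+\rho_i\le\tfrac{11}2\rho_i^+,$$
so $\rho_i^+\ge\rho_j/8$.
By connectivity, $\max_i\rho_i\ge R/N$ at all times.
Hence, after $N$ consecutive steps without a jump,
\begin{align}\label{eq:comp}
\min_i\rho_i\ge\frac{R}{N\,12^N}.
\end{align}

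\emph{Step 2: An isolated jump is the last one.}
Suppose that agent $j_0$ jumps at time $n\ge N$, and that no other jump occurs at the times $n-N,\dots,n+N$.
Put $a:=x_{j_0}[n]$, $b:=x_{j_0}[n+1]$, and $L:=\|b-a\|>0$.
By~\eqref{eq:comp}, $R[n]\le L/k^2$ for large $k$; this includes the case $\rho_{j_0}=0$, in which $R[n]=0$.
Let $\ell_i$ be the graph distance from $j_0$ to $i$, and let
$$U_t:=\{i:\ell_i\le t,\ \ell_i\equiv t\ (\mathrm{mod}\ 2)\}.$$
Every member of $U_t$ has a neighbor outside $U_t$.
The agents outside $U_t$ that have a neighbor in $U_t$ form exactly $U_{t+1}$.

At time $n+1+t$, assign the target $b$ to the agents in $U_t$ and the target $a$ to the others.
Let $\beta_t$ be the largest distance of a state from its target, so that $\beta_0\le2L/k^2$.
Suppose that $t<N$ and $\beta_t\le L/(4k)$.
An agent with a neighbor of the other target is regular, and its partners are exactly those neighbors.
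It therefore lands within $\beta_t+L/k^2$ of the other target.
Any other agent has $\rho_i\le2\beta_t$ and stays within $(1+4/k)\beta_t$ of its own target.
Hence
$$\beta_{t+1}\le(1+4/k)\beta_t+L/k^2,$$
and induction gives $\beta_t=O(L/k^2)$ for all $t\le N$.

At $t=N$, the two classes are given by the parity of $\ell_i$.
The links between them form a connected bipartite spanning subgraph $H$, and $\vartheta=O(k^{-2})$.
By Lemma~\ref{lem:red}, the network on $H$ started from this state keeps $\vartheta=O(k^{-2})$ forever.
Along that solution, distances within a class are $O(\|r\|/k^2)$, and distances between the classes are $2\|r\|(1+O(k^{-2}))$.
So all agents are regular, and their partners are their neighbors in $H$.
The full network thus coincides with that solution and tosses no more coins.

\emph{Step 3: There are finitely many tosses.}
Start at any finite stopping time.
The conditional probability of a jump in the next $N$ steps is at most $N^2/k$.
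Consider the first jump after these $N$ steps, if there is one.
The conditional probability that a single agent jumps at that time is at least $(1-1/k)^{N-1}\ge1-N/k$.
The conditional probability of a jump in the $N$ steps after it is again at most $N^2/k$.
By Step 2, with probability at least $1-3N^2/k\ge1/2$, at most one jump occurs after the starting time.

If this attempt fails, the failure is observed at a finite stopping time, and we start again.
Hence there are finitely many jumps with probability one.
At each time with an irregular agent, a jump has conditional probability at least $1/k$.
By the conditional Borel--Cantelli lemma, there are almost surely only finitely many such times.

\emph{Step 4: The partners become fixed.}
We may now assume that all agents are regular at all times.
We claim that
\begin{align}\label{eq:sharp}
\rho_i^+\ge\rho_j-O(R/k),\qquad j\in\mathcal{N}_i\cup\{i\}.
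\end{align}
Let $l$ be a farthest neighbor of $i$.
Since $\rho_l\ge\rho_i$, it suffices to treat $j\in\mathcal{N}_i$.
By Step 1, $\|x_j^+-x_j\|\ge\rho_j-O(R/k)$.

If $\rho_i\le R/k$, then $x_i^+=x_j+O(R/k)$, and~\eqref{eq:sharp} follows.
Otherwise $i\in\mathcal{P}_l$, so $x_l^+=x_i+O(R/k)$, and there are two cases.
\begin{itemize}
\item If $i\in\mathcal{P}_j$, then $\rho_i\ge(1-1/k)\rho_j$, while $\rho_i^+\ge\|x_i^+-x_l^+\|\ge\rho_i-O(R/k)$.
\item If $i\notin\mathcal{P}_j$, then $x_l^+=x_j+O(R/k)$, so $\|x_j^+-x_l^+\|\ge\rho_j-O(R/k)$. Agent $i$ is regular at time $n+1$, so any two of its neighbors are then within $(1+1/k)\rho_i^+$ of each other.
\end{itemize}
In both cases~\eqref{eq:sharp} holds.

Iterate~\eqref{eq:sharp} $N$ times, and use $\max_i\rho_i\ge R/N$ and $R^+\le(1+4/k)R$.
This gives $\min_i\rho_i\ge R/(2N)$ from then on.
So $\|x_j-x_i\|\ge R/(3N)$ for $j\in\mathcal{P}_i$, whereas $\|x_j-x_i\|\le R/k$ for the other neighbors.
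Partnership is therefore symmetric, and it defines a spanning subgraph $H[n]$ without isolated vertices.

Two partners of one agent are within $R/k$ of each other.
An odd cycle in $H[n]$ would thus put the two ends of one of its links within $NR/k$, which is impossible.
So $H[n]$ is bipartite.
The two ends of a link of $H[n]$ exchange their states up to $O(R/k)$, and hence remain partners.
Therefore, $H[n]\subseteq H[n+1]$, and $H[n]$ is eventually constant.

Finally, take a component and one of its links.
The states on each side of the component are within $O(R/k)$ of the corresponding end of this link, and the two ends are at least $R/(3N)$ apart.
Hence $|e|=O(R/k)$ and $\|r\|\ge R/(7N)>0$, which gives~\eqref{eq:cone} and $R=O(\|r\|)$.
\QEDB

\end{document}
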